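\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\muoptl}{\ensuremath{\mu}OPTL}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\rN}{\mathsf{N}}
\newcommand{\rH}{\mathsf{H}}
\newcommand{\rE}{\mathsf{E}}
\newcommand{\jump}{\mathit{jump}}
\newcommand{\up}{\mathit{up}}
\newcommand{\down}{\mathit{down}}
\newcommand{\fwd}{\mathit{fwd}}
\newcommand{\yld}{\mathit{yld}}
\newcommand{\tak}{\mathit{tak}}
\newcommand{\psh}{\mathit{psh}}
\newcommand{\Pre}{\operatorname{Pre}}
\newcommand{\Attr}{\operatorname{Attr}}
\newcommand{\Safe}{\operatorname{Safe}}

\title{A Temporal Logic for All Operator Precedence Languages\\ and Its Model Checking by Unambiguous Automata}
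\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The temporal logics OPTL and POTL support model checking of operator precedence languages through nondeterministic automata with $2^{O(n)}$ states, where $n$ is the size of the formula. However, they define only first-order properties. We obtain the same bound for the whole language family, and with unambiguous automata. We introduce a fixpoint logic with future and past modalities, in which every recursion is guarded and runs in one direction of time. Its alternation-free fragment contains OPTL and POTL with linear overhead, and defines all operator precedence languages of finite and of infinite words. Every formula of this fragment has an unambiguous operator precedence automaton with $2^{O(n)}$ states. For alternating fixpoints with $d$ priorities, the bound on infinite words is $2^{O(dn\log n)}$. Both bounds are optimal up to the constant in the exponent, the second for each fixed $d\ge2$. On ordinary infinite words, the construction turns an alternating weak automaton with $n$ states into an unambiguous B\"uchi automaton with at most $4^{n+1}$ states, improving the bound of roughly $(0.53n)^n$ of Li, Schewe and Vardi.
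\end{abstract}

\section{Introduction}

Automata-theoretic model checking rests on a compromise between expressiveness and cost. Monadic second-order logic (MSO) defines all regular languages, but its translation into automata is nonelementary. Linear temporal logic has a singly exponential translation, but reaches only first-order logic (FO). On ordinary words, fixpoint operators recover the power of MSO at singly exponential cost \cite{Vardi88}. The theory of visibly pushdown languages developed along the same lines. The logic NWTL is FO-complete \cite{NWTL}, while the whole family is captured by fixpoint calculi \cite{ABL11,Bozzelli07} and by the logics VLTL \cite{VLTL} and VLDL \cite{VLDL}.

Floyd's \emph{operator precedence languages} (OPLs) \cite{Floyd63} form a larger family. One input symbol may cause many pops, as an exception does in a program. They too have automata (OPAs) and an MSO characterization, on finite and infinite words \cite{LMPP15}. Chiari, Mandrioli and Pradella \cite{CMP18,CMP20} introduced the temporal logic OPTL for them. They showed that it subsumes NWTL, and that a formula of size $n$ has a nondeterministic OPA with $2^{O(n)}$ states. They later obtained the same bound for POTL, which is strictly more expressive than OPTL and equivalent to FO \cite{CMP21,CMP22}. Pontiggia, Bartocci and Chiari \cite{PBC26} showed that a future fragment of POTL yields \emph{separated} automata, in which distinct states accept disjoint languages, and used this for probabilistic verification. We know of no earlier temporal logic for OPLs that reaches MSO.

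In this paper we strengthen the model checking theorem of \cite{CMP18}, and its version for POTL, on both sides. The logic becomes as expressive as the automata. The automata become \emph{unambiguous}, that is, they have at most one accepting run on each word. Our logic, \muoptl, consists of guarded fixpoint equations. Future and past may be nested freely, but may not be mixed within one recursion.

\begin{theorem}\label{thm:main}
The following hold for every operator precedence alphabet, both on finite words and, with B\"uchi acceptance, on infinite words.
\begin{enumerate}
\item Every OPTL or POTL formula has an equivalent alternation-free \muoptl{} formula of linear size.
\item The language of every OPA is defined by an alternation-free \muoptl{} formula of size polynomial in the numbers of states and letters.
\item Every alternation-free \muoptl{} formula of size $n$ has an equivalent unambiguous OPA with $2^{O(n)}$ states.
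\item Every \muoptl{} formula of size $n\ge2$ with $d$ priorities has an equivalent unambiguous OPA with $2^{O(n)}$ states on finite words, and with $2^{O(dn\log n)}$ states on infinite words.
\end{enumerate}
The constants do not depend on the alphabet or on the precedence matrix.
\end{theorem}

The main difficulty is unambiguity on infinite words, where the bound of item 3 is, to our knowledge, new even without a stack. An automaton can guess the truth values of all subformulas, and then verify the guess by the breakpoint construction \cite{MH84,BRV04}. That verification is ambiguous. Li, Schewe and Vardi \cite{LSV23} replace it by total preorders, and so translate an alternating weak automaton with $n$ states into an unambiguous B\"uchi automaton with roughly $(0.53n)^n$ states. We keep the breakpoints, and use one more set to certify that each comes as early as possible. This gives $4^{n+1}$ states. For item 4 we use games with draws, which let one annotation per priority serve both players.

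Section~\ref{sec:back} gives the background. Section~\ref{sec:logic} defines the logic. Section~\ref{sec:rel} proves items 1 and 2. Section~\ref{sec:mc} proves items 3 and 4 and the lower bounds, and Section~\ref{sec:concl} concludes.

\section{Operator Precedence Languages and Automata}\label{sec:back}

Let $AP$ be a finite set of propositions, $\Sigma=2^{AP}$, and $\#$ a delimiter. An \emph{operator precedence matrix} is a partial function $M:(\Sigma\cup\{\#\})^2\to\{\lessdot,\doteq,\gtrdot\}$, with $\#\lessdot a$ and $a\gtrdot\#$ for $a\in\Sigma$, and $\#\doteq\#$. The pair $(\Sigma,M)$ is an \emph{operator precedence alphabet}. A finite word $a_1\cdots a_m$ has positions $0,\dots,m+1$, with $a_0=a_{m+1}=\#$. An infinite word has positions $0,1,2,\dots$, with $a_0=\#$.

\begin{definition}
An OPA over $(\Sigma,M)$ has a finite set $Q$ of states, sets $I,F\subseteq Q$ of initial and final states, and relations $\delta_{\rm push},\delta_{\rm shift}\subseteq Q\times\Sigma\times Q$ and $\delta_{\rm pop}\subseteq Q^3$. Its stack entries are pairs in $\Sigma\times Q$. Let $p$ be the current state, $a$ the letter in the top entry ($\#$ if the stack is empty), and $b$ the next input symbol. The automaton can move to state $q$ as follows.
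\begin{itemize}
\item If $a\lessdot b$ and $(p,b,q)\in\delta_{\rm push}$, it reads $b$ and pushes $[b,p]$.
\item If $a\doteq b$ and $(p,b,q)\in\delta_{\rm shift}$, it reads $b$ and replaces $a$ by $b$ in the top entry.
\item If $a\gtrdot b$, the top entry is $[a,r]$, and $(p,r,q)\in\delta_{\rm pop}$, it pops that entry without reading.
\end{itemize}
A run starts in $I$ with empty stack. On a finite word it accepts if it ends in $F$, with empty stack, in front of the last $\#$. On an infinite word it accepts if it visits $F$ infinitely often.
\end{definition}

The sequence of move types depends only on the word. A word is \emph{compatible} with $M$ if this sequence never consults an undefined entry of $M$. We consider only compatible words.

\paragraph{The move graph.}
Number the configurations of a run $1,2,\dots$, and call these numbers \emph{nodes}. The \emph{arc} of a node is the pair $(i,j)$, where $i$ is the position of the top letter ($0$ for the empty stack) and $j$ is the next input position. The \emph{kind} of the node, and of its arc, is $M(a_i,a_j)$. We add a node $0$ of kind $\doteq$ without an arc. We regard it as reading position $0$, and the last node of a finite word as reading position $m+1$. Each position $j$ is then read at exactly one node $\rho(j)$, and these are the nodes of kind $\lessdot$ or $\doteq$. Note that $\rho(1)=1$.

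If the entry pushed at node $t$ is popped at node $s$, we set $\jump(t)=s+1$. Elsewhere $\jump$ is undefined. The \emph{chain relation} $\chi$ of \cite{CMP18} consists of the arcs $(i,j)$ with $j>i+1$. The stack discipline gives the following facts.
\begin{enumerate}
\item[(F1)] Arcs do not cross: there are no arcs $(i,j),(i',j')$ with $i<i'<j<j'$. Hence at most one position is the left end of infinitely many arcs.
\item[(F2)] The arcs with left end $i$, by increasing right end, are at the nodes $\rho(i)+1$, $\jump(\rho(i)+1)$, $\jump^2(\rho(i)+1)$, and so on. All except possibly a last one have kind $\lessdot$.
\item[(F3)] The arcs with right end $j\geq1$, by decreasing left end, are at the nodes $\rho(j-1)+1,\dots,\rho(j)$. All except the last have kind $\gtrdot$.
\end{enumerate}
A node $t$ is a \emph{cut} if there is no $s$ with $s<t<\jump(s)$, that is, if no entry on its stack is ever popped. Every cut reads a position. The first cut after a cut $t$ is $\jump(t)$ if this is defined, and $t+1$ otherwise. In particular, an infinite word has infinitely many cuts.

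\section{A Fixpoint Temporal Logic for Operator Precedence Words}\label{sec:logic}

\subsection{Syntax and Semantics}

For each $\pi\in\{\lessdot,\doteq,\gtrdot\}$ we use three \emph{future} relations on positions:
\begin{itemize}
\item $\rN^\pi$ consists of the arcs $(i,i+1)$ of kind $\pi$;
\item $\chi^\pi$ consists of the other arcs of kind $\pi$;
\item $\rH^\pi$ consists of the pairs $(j,j')$ such that, for some $i$, the arcs $(i,j)$ and $(i,j')$ are consecutive in (F2) and the second has kind $\pi$.
\end{itemize}
Their converses, written $R^-$, are the \emph{past} relations. Several superscripts denote a union, and no superscript denotes the union over all kinds. We put $\rE^\pi=\rN^\pi\cup\chi^\pi$.

\paragraph{Syntax.}
A formula is a finite set of variables, one of them the \emph{main} variable. Each variable $X$ has a \emph{priority} in $\{1,\dots,d\}$ and one equation, of one of the forms
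\[
X=\top,\quad X=\mathrm p,\quad X=\neg Y,\quad X=Y\lor Z,\quad X=Y\land Z,\quad X=\dia{R}Y,\quad X=[R]Y.
\]
Here $\mathrm p\in AP\cup\{\#\}$, and $R$ is a future or past relation. The dependency graph has edges from $X$ to the variables on its right-hand side. Its strongly connected components are the \emph{blocks}. We require:
\begin{enumerate}
\item[(i)] if $X=\neg Y$, then $X$ and $Y$ are in different blocks;
\item[(ii)] every cycle passes through a modal equation;
\item[(iii)] no block contains both a future and a past modal equation.
\end{enumerate}
The \emph{size} of a formula is its number of variables. It is \emph{alternation-free} if the priority is constant on each block. We also write compound right-hand sides. They are expanded with fresh variables, which inherit the priority of the left-hand side.

\paragraph{Semantics.}
We use the usual evaluation game \cite{EJ91}, treating a block $B$ after the blocks on which it depends. The game is played on pairs $(i,X)$ of a position and a variable. Eve chooses a disjunct, or an $R$-successor of $i$ for $\dia R$. Adam chooses for $\land$ and $[R]$. A player who has no choice loses. The play stops at a variable outside $B$, or at an equation of one of the first three forms, and Eve then wins iff that variable is true at the current position. She wins an infinite play iff the greatest priority occurring infinitely often is even. The variable $X$ holds at $i$ iff she has a winning strategy from $(i,X)$.

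Thus a block of priority $1$ is a least fixpoint and a block of priority $2$ is a greatest one. The language of a formula consists of the compatible words whose position $1$ satisfies the main variable. For example, in
\[
X=\#\lor\dia{(\rE^{\doteq})^-}X\lor\dia{(\rE^{\lessdot})^-}Y,
\qquad
Y=\dia{(\rE^{\doteq})^-}Y\lor\dia{(\rE^{\lessdot})^-}X,
\]
the variable $X$ holds at $j$ iff the stack has even height just after $j$ is read.

\subsection{Derived Operators}

As in dynamic logic \cite{FL79}, a \emph{path expression} $e$ is a regular expression over relations and tests $\theta?$, where $\theta$ is a previously defined formula. It denotes a relation on positions, whose converse is denoted by the reversed expression $e^-$. Suppose that the relations in $e$, outside its tests, are all future or all past. Suppose also that every word described by the body of a star contains a relation. Then $\dia e\psi$ is definable with $O(|e|)$ new variables of priority $1$: take one equation for each state of the standard linear-size automaton for $e$. The two assumptions give (iii) and (ii), and alternation-freeness is preserved.

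For fixed operands $\varphi,\psi$, we abbreviate
\[
U(e)=\dia{(\varphi?;e)^*}\psi,\qquad U_0(e)=\neg\dia{e^-}\top\land U(e).
\]

\section{Relationship with OPTL, POTL and MSO}\label{sec:rel}

\begin{theorem}\label{thm:embed}
Every OPTL or POTL formula has an alternation-free \muoptl{} formula of linear size that holds at the same positions.
\end{theorem}

\begin{proof}
We use the definitions of \cite{CMP18} for OPTL, with the same clauses on infinite words, and those of \cite{CMP22} for POTL. Put $\yld=\dia{(\chi^\lessdot)^-}\top$ and $\tak=\dia{\chi^\gtrdot}\top$, and let
\begin{gather*}
\fwd=\chi^{\doteq\gtrdot}\cup\bigl(\chi^\lessdot;(\neg\dia\rH\top)?\bigr),\qquad
\up=\yld?;\rH^\lessdot,\\
\down=\rE^\lessdot;(\dia{\rH^\gtrdot}\top)?;(\rE^{\doteq})^*;\tak?.
\end{gather*}
By (F2), $\fwd$ is the maximal forward chain relation, and $\up$ links consecutive members of each set $\{j\mid\chi^\lessdot(i,j)\}$. By (F3), $\chi^{\lessdot\doteq}$ is the maximal backward chain relation.

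The expression $\down$ links consecutive members of each set $\{i\mid\chi^\gtrdot(i,j)\}$. Indeed, its first two factors succeed from $i$ iff $\chi^\gtrdot(i,j)$ holds for some $j$. They then lead to the right end $h$ of the preceding arc $(i,h)$. The entry pushed by $h$ is updated along the maximal $\rE^{\doteq}$-path from $h$, ending in $i'$ say. It is popped at the arc $(i',j)$, just before the node of $(i,j)$. By (F3), $i'$ is the next left end after $i$ of an arc to $j$. This arc is in $\chi$ iff $\tak$ holds at $i'$, and $\tak$ fails earlier on the path.

The temporal operators are now translated as follows. In the POTL column, $O$ is $\{\lessdot,\doteq\}$ for $t=d$ and $\{\doteq,\gtrdot\}$ for $t=u$. Its past operators use the converse expressions.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{ll|ll}
\multicolumn{2}{c|}{\text{OPTL}}&\multicolumn{2}{c}{\text{POTL}}\\\hline
\bigcirc,\ \circleddash&\dia\rN,\ \dia{\rN^-}&\bigcirc^t&\dia{\rN^O}\\
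\bigcirc_\chi,\ \circleddash_\chi&\dia\fwd,\ \dia{(\chi^{\lessdot\doteq})^-}&\chi_F^t&\dia{\chi^O}\\
\mathcal U,\ \mathcal S&U(\rN),\ U(\rN^-)&\mathcal U^t_\chi&U(\rE^O)\\
\mathcal U^O,\ \mathcal S^O&U(\fwd\cup\rN^O),\ U((\chi^{\lessdot\doteq}\cup\rN^O)^-)&\bigcirc_H^u,\ \bigcirc_H^d&\dia\up,\ \dia\down\\
\mathcal U^\uparrow,\ \mathcal S^\downarrow&\dia{\chi^\lessdot}U_0(\up),\ \dia{\chi^\lessdot}U_0(\up^-)&\mathcal U_H^u&\yld\land U(\up)\\
\mathcal U^\downarrow,\ \mathcal S^\uparrow&\dia{(\chi^\gtrdot)^-}U_0(\down),\ \dia{(\chi^\gtrdot)^-}U_0(\down^-)&\mathcal U_H^d&\tak\land U(\down)
\end{array}
\]
Only the summary operators need a further argument. A summary path takes at each step the longest permitted arc that does not overshoot the target, whereas our translation allows any path of permitted arcs. By (F1), any such path must visit the other end of that longest arc. By induction, it contains the summary path as a subsequence. So the two conditions agree.

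Each operator costs a constant number of variables, since operands are shared.
\end{proof}

\begin{theorem}\label{thm:complete}
The language of an OPA $\mathcal A$, on finite or on infinite words, is defined by an alternation-free \muoptl{} formula of size polynomial in $|Q|$ and $|\Sigma|$.
\end{theorem}

\begin{proof}
The \emph{exit} of a node $t\ge1$ is the node at which its top entry is popped, or the last node if its stack is empty. On infinite words it may not exist. Say that $t$ \emph{admits} $(p,q)$ if its exit exists and $\mathcal A$ can go from state $p$ at $t$ to state $q$ at the exit. No move in between consults a state stored before $t$.

Let $\psh=\dia{(\rE^\lessdot)^-}\top$, which says that a position is read by a push. We write $a$ for the test that the current letter is $a\in\Sigma$, and $(p=q)$ for the corresponding truth constant. Take the following equations, of priority $1$:
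\begin{align*}
N_{pq}&=\bigl(\dia{\rN^\gtrdot}\top\land(p=q)\bigr)\lor\dia{\rN^{\lessdot\doteq}}X_{pq},\\
H_{pq}&=\bigl(\dia{\rH^\gtrdot}\top\land(p=q)\bigr)\lor\dia{\rH^{\lessdot\doteq}}X_{pq},\\
C_{pq}&=\bigvee\{a\land N_{p'r}\mid(p,a,p')\in\delta_{\rm push},\ (r,p,q)\in\delta_{\rm pop}\},\\
X_{pq}&=\bigl(\#\land(p=q)\bigr)\lor\Bigl(\neg\psh\land\bigvee_{(p,a,r)\in\delta_{\rm shift}}(a\land N_{rq})\Bigr)
\lor\Bigl(\psh\land\bigvee_r(C_{pr}\land H_{rq})\Bigr).
\end{align*}
At a position $j\ge1$, the variables $X_{pq}$, $N_{pq}$ and $H_{pq}$ say that $\rho(j)$, $\rho(j)+1$ and $\jump(\rho(j))$, respectively, exist and admit $(p,q)$. If $j$ is read by a push, $C_{pq}$ says that $\mathcal A$ can go from $p$ at $\rho(j)$ to $q$ at $\jump(\rho(j))$.

To see this, note that a pop node or a last node is its own exit, and a shift node $t$ has the exit of $t+1$. A push node $t$ has the exit of $\jump(t)$, and $\jump(t)$ follows the exit of $t+1$. Hence the intended meanings solve the equations. They are contained in every solution, by induction on the length of the computation. On finite words, the required formula is therefore $\bigvee_{p\in I,q\in F}X_{pq}$.

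On infinite words, add to the state a bit that is set on entering $F$ and is never reset. Write the equations above for the resulting automaton, with state set $Q'=Q\times\{0,1\}$. For $s=(p,b)$ and $s'$ in $Q'$, let $S_{ss'}$ say, at a position read at a cut, that this automaton can go from $(p,0)$ to $s'$ at the next cut. Where $\dia\rH\top$ holds this is $C_{(p,0)s'}$. Elsewhere it asks for a single push or shift, so it is a Boolean combination of $\psh$ and letter tests. The next cut is reached by
\[
\operatorname{Next}Y=\dia\rH Y\lor(\neg\dia\rH\top\land\dia\rN Y).
\]
The formulas $S_{ss'}$ describe the edges of a layered graph of width $k=|Q'|$, with one layer for each cut $t\geq1$. Call a vertex accepting if its bit is $1$. Then $\mathcal A$ accepts iff some path from a vertex $(p,0)$ of the first layer, with $p\in I$, has infinitely many accepting vertices.

We apply the ranking theorem of Kupferman and Vardi \cite{KV01}. If no such path starts at a vertex, the vertices reachable from it have ranks in $\{0,\dots,2k\}$ that never increase along edges, are even at accepting vertices, and are eventually odd on every infinite path. Following their construction, for $0\le r\le2k$ put $Y_{s,r}=\neg\top$ if $s$ is accepting and $r$ is odd, and otherwise
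\[
Y_{s,r}=\bigwedge_{s'}\Bigl(\neg S_{ss'}\lor\bigvee_{r'\le r}\operatorname{Next}Y_{s',r'}\Bigr).
\]
The priority is $2$ for odd $r$ and $1$ for even $r$. Since $r$ is constant on every cycle, the formula is alternation-free. A ranking gives Eve a winning strategy from $Y_{s,2k}$. If instead an accepting path exists, Adam wins by following it, because the rank cannot settle on an odd value. The required formula is $\bigvee_{p\in I}\neg Y_{(p,0),2k}$.
\end{proof}

OPAs and MSO define the same languages \cite{LMPP15}. Together with Section~\ref{sec:mc}, the theorem therefore shows that \muoptl{} and its alternation-free fragment both have exactly the power of MSO.

The gain over POTL is strict for every total matrix, already on finite words. On the words $a^m$, the relation $\chi$ consists of the pairs $(0,j)$ with $j\geq2$ if $a\gtrdot a$, of the pairs $(i,m+1)$ with $i<m$ if $a\lessdot a$, and of $(0,m+1)$ alone if $a\doteq a$. In each case $\chi$ is FO-definable from the order. Hence FO cannot define the OPL $(aa)^*$, and by \cite{CMP22} neither can POTL.

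\section{Model Checking with Unambiguous Automata}\label{sec:mc}

We describe the automata through annotations of the move graph. A \emph{$k$-bit annotation} assigns $k\ge1$ bits to every node. The \emph{label} of a node consists of these bits, its kind, and a bit saying whether it is a cut. The \emph{view} of $t$ consists of its label and, for each of $t+1$, $t-1$, $\jump(t)$ and $\jump^{-1}(t)$, either the label of that node or the fact that it does not exist.

A \emph{test} is a set of rules of two sorts. A \emph{local rule} constrains the view of every node together with the letter it reads, if any. A \emph{recurrence rule}, used only on infinite words, requires a given bit to be set at infinitely many nodes.

\begin{lemma}\label{lem:test}
For every test on $k$ bits there is an OPA with $2^{O(k)}$ states whose accepting runs on a word are in bijection with the annotations of that word passing the test.
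\end{lemma}

\begin{proof}
The states are the possible views, and the state at node $t$ guesses the view of $t$. A transition from $u$ to $u'$ requires that the kind of $u$ fit the move, that $u$ and the letter read satisfy the local rules, and that $u$ and $u'$ list each other's labels as successor and predecessor. There are further requirements for each type of move.
\begin{itemize}
\item Push: $u'$ claims no incoming jump. Its cut bit is set iff that of $u$ is set and $u$ claims no outgoing jump.
\item Shift: $u$ claims no outgoing jump, $u'$ claims no incoming jump, and the cut bit is unchanged.
\item Pop with stored state $x$: $u$ claims no outgoing jump, $x$ and $u'$ list each other's labels as the two ends of a jump, and $u'$ has the cut bit of $x$.
\end{itemize}
A state is initial if its cut bit is set, it claims no incoming jump, and it lists as predecessor a cut of kind $\doteq$. The view of node $0$ that this determines must satisfy the local rules with $\#$. On finite words, a state is final if it has kind $\doteq$, claims no successor and no outgoing jump, and satisfies the local rules with $\#$.

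The only error these checks allow is a push that claims a jump but is never popped. This is impossible on finite words. On infinite words it makes the cut bit $0$ from then on, whereas without it all cut bits are correct. So we require the cut bit to be set infinitely often, in addition to the recurrence rules. The usual deterministic counter merges these at most $k+1$ conditions into one B\"uchi condition, without changing the number of runs.
\end{proof}

A test \emph{determines} some data if on every word exactly one annotation passes, and that annotation records the data. Such tests can be applied in succession, later rules referring to earlier bits, and the numbers of bits add up. We will determine the truth values of the variables block by block, storing those of position $j$ at node $\rho(j)$. A last local rule requires the main variable to hold at node $1$. Lemma~\ref{lem:test} then gives an unambiguous OPA for the formula.

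\subsection{Finite Words and Past Blocks}\label{sec:finite}

We present games as follows. Each vertex $v$ has a priority and a monotone Boolean function $f_v$ of finitely many \emph{successors}. We write $f_v(S)$ for its value when exactly the successors in $S$ are true. At $v$, Eve offers a set $S$ of successors with $f_v(S)=1$, and Adam picks a member of $S$. A player who cannot do so loses, and infinite plays are decided by parity. Disjunctions and conjunctions give the usual moves of Eve and Adam. Such games are positionally determined \cite{EJ91,Zielonka98}. Eve's winning region $W$ satisfies
\begin{equation}\label{eq:fix}
v\in W\iff f_v(W)=1\qquad\text{for every }v.
\end{equation}

Fix a block $B$, and suppose that the blocks on which it depends have been determined. Let $\mathit{step}$ be the move $t\mapsto t+1$, let $\pi?$ test the kind of a node, and put $\mathit{land}=({\gtrdot}?;\mathit{step})^*;(\text{not }{\gtrdot})?$. By (F2) and (F3), a pair $(i,j)$ belongs to a future relation iff the corresponding walk below leads from $\rho(i)$ to $\rho(j)$:
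\[
\rN^\pi:\ \mathit{step};\pi?;\mathit{land},\qquad
\chi^\pi:\ \mathit{step};\jump^+;\pi?;\mathit{land},\qquad
\rH^\pi:\ \jump;\pi?;\mathit{land}.
\]
Each walk is described by an automaton of constant size, in which every transition makes one move and may test the kinds of its two nodes. Past relations use the reversed automata.

In the evaluation game of $B$, replace each modal move by the corresponding walk, steered by the owner of the modality. We get a game $G_B$ with $K=O(|B|)$ vertices at each node. Unused vertices get constant functions. The functions at a node depend only on its view and its letter. By (ii) and (iii), $G_B$ is acyclic, and its edges between distinct nodes all point in the same direction of time.

If the word is finite, or $B$ has no future modality, every play is finite. A walk that gets stuck loses for its owner, so $G_B$ evaluates $B$ correctly. By well-founded induction \eqref{eq:fix} has a unique solution. It is a local rule, and so it determines $B$ with $K$ bits. This proves items 3 and 4 of Theorem~\ref{thm:main} for finite words.

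\subsection{Infinite Words}\label{sec:infinite}

Fix an infinite word and let $V=\mathbb N\times\{1,\dots,K\}$. The vertex $(t,q)$ is \emph{at node $t$}, and $S|_t$ is the part of $S\subseteq V$ at node $t$. A \emph{forward system} is a family $(f_v)_{v\in V}$ of monotone functions with the following properties. The successors of a vertex at $t$ are at $t$, $t+1$ or $\jump(t)$. The successor graph is acyclic. The functions at $t$ depend only on the letter and on the view of $t$, with respect to the bits already introduced. A \emph{forward game} also has priorities, which are local in the same sense.

No edge of a forward system passes over a cut. Hence every infinite path visits every sufficiently late cut.

\begin{lemma}\label{lem:lfp}
For a forward system $g$, the least fixpoint $L$ of $S\mapsto\{v\mid g_v(S)=1\}$ is determined by a test with $3K+2$ bits.
\end{lemma}

\begin{proof}
For a cut $c$, let $L_c$ be the unique set that has no vertices at nodes $\ge c$ and satisfies $v\in L_c\iff g_v(L_c)=1$ at nodes $<c$. By backward induction, the sets $L_c$ increase with $c$ and are contained in $L$. Their union is a fixpoint, since each $g_v$ has finitely many arguments. Thus $L=\bigcup_cL_c$.

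The annotation consists of three sets $D,P,P'\subseteq V$ and two further bits at each node: a \emph{mark} and a bit $z$. The rules are as follows.
\begin{enumerate}
\item $v\in D\iff g_v(D)=1$.
\item Node $0$ is marked, only cuts are marked, and infinitely many nodes are marked.
\item If $t+1$ is a cut, then $z(t)$ holds iff $t+1$ is marked. Otherwise $z(t)=z(t+1)$.
\item A vertex $v$ at $t$ is in $P$ iff $g_v(P^-)=1$, where $P^-$ is $P$ without the vertices at marked nodes later than $t$. It is in $P'$ iff $z(t)$ fails and $g_v(P')=1$.
\item If $t$ is marked, then $D|_t\subseteq P$, and either $z(t)$ holds or $D|_t\not\subseteq P'$.
\end{enumerate}
Assume rules 2--4. Let $a<b$ be consecutive marked nodes, and let $b'\ge a$ be the last cut before $b$. Within the interval $[a,b)$, rule 3 makes $z$ true exactly on $[b',b)$. By backward induction, rule 4 says that $P$ agrees with $L_b$, and $P'$ with $L_{b'}$, on $[a,b)$. Since the sets $L_c$ increase, rule 5 at $a$ then says exactly that
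\begin{equation}\label{eq:next}
b\text{ is the least cut after }a\text{ such that }D|_a\subseteq L_b.
\end{equation}
So $D$ fixes the marks, and the marks fix the other bits.

If an annotation passes, rule 1 gives $L\subseteq D$. By \eqref{eq:next}, $D|_a\subseteq L$ for infinitely many cuts $a$. Backward induction from these cuts, using rule 1, gives $D\subseteq L$. Conversely, let $D=L$. Each $D|_a$ is a finite subset of $\bigcup_cL_c$. Hence \eqref{eq:next} defines an infinite sequence of marks starting from $0$, and the resulting annotation passes.
\end{proof}

Call a game \emph{weak} if the parity of the priority is eventually constant on every infinite path. As in \cite{BRV04,LSV23}, we guess the exact winning region and check the claims of both players.

\begin{lemma}\label{lem:weak}
Eve's winning region in a weak forward game is determined by a test with $O(K)$ bits.
\end{lemma}

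\begin{proof}
Guess a set $W$ satisfying \eqref{eq:fix}. Record the set $D$ consisting of the vertices in $W$ with odd priority and the vertices outside $W$ with even priority. Define a forward system by
\[
g_v(S)=\begin{cases}
f_v\bigl(W\setminus(D\setminus S)\bigr)&\text{if }v\in D\cap W,\\
1-f_v\bigl(W\cup(D\setminus S)\bigr)&\text{if }v\in D\setminus W,\\
0&\text{if }v\notin D.
\end{cases}
\]
Determine its least fixpoint $L\subseteq D$ by Lemma~\ref{lem:lfp}, and require $L=D$. We show that this holds iff $W$ is the winning region.

Suppose $L=D$. From $W$, Eve can keep the play in $W$. At a vertex of $D\cap W$, she can also ensure that the next vertex is outside $D$ or enters the fixpoint at an earlier stage. An infinite play then has infinitely many even priorities, so by weakness she wins it. Symmetrically, Adam wins outside $W$.

Conversely, let $W$ be the winning region and put $U=D\setminus L$. For $v\in U\cap W$ we have $f_v(W\setminus U)=0$. So Adam can keep the play in $U\cap W$, where all priorities are odd, unless it enters his winning region. He wins in both cases, and hence $U\cap W=\emptyset$. Symmetrically, $U\setminus W=\emptyset$.
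\end{proof}

\paragraph{Future blocks.}
It remains to assign priorities to the walk vertices of $G_B$ when $B$ has future modalities. Call a node \emph{endless} if $\jump$ can be iterated from it forever. The endless nodes form the winning region of a weak game, with one vertex of priority $2$ per node, in which Eve must follow $\jump$. Lemma~\ref{lem:weak} determines them with $O(1)$ bits.

Call a vertex of $G_B$ \emph{exceptional} if it is at an endless node and belongs to the $\jump^+$ phase of a $\chi$-walk. Give it priority $1$ if Eve owns the walk, and $2$ if Adam does. Every other vertex takes the priority of its equation.

A walk that never ends stays in exceptional vertices from some point on, so it loses for its owner. By (F2), only a walk starting at a position with infinitely many outgoing arcs can meet exceptional vertices. There is at most one such position by (F1), and each completed walk increases the position. Hence a play meets exceptional vertices during at most one walk, and they do not affect plays in which all walks end.

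It follows that $G_B$ is a forward game that evaluates $B$ correctly, with priorities in $\{1,\dots,\max(d,2)\}$. If the priority is constant on $B$, then $G_B$ is weak, and Lemma~\ref{lem:weak} determines $B$ with $O(|B|)$ bits. Summing over the blocks gives $O(n)$ bits, which proves item 3 of Theorem~\ref{thm:main}.

\subsection{Alternating Fixpoints}

We remove one priority at a time. The layers below come from attractor decompositions of parity games \cite{Zielonka98}, and their number is bounded by a width argument as in \cite{KV01}. For unambiguity we must also certify that each layer is exact, which involves claims for both players. Treating these separately would make the recursion branch. We avoid this by allowing draws.

In a \emph{game with draws}, each monotone function $f_v$ has an extra argument $\circ$. Setting $\circ$ to $b\in\{0,1\}$ gives an ordinary game $G^b$, with functions $f^b_v$. We call $G$ \emph{balanced} if Eve wins $G^1$ from every vertex and Adam wins $G^0$ from every vertex. Priorities are positive, and $G$ has \emph{index} $p$ if the vertices of priority greater than $p$ have no successors.

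\begin{lemma}\label{lem:balanced}
For a forward game $G$ with draws, of index $p$, there is a test with $O(pK\log(K+1))$ new bits that has exactly one passing annotation if $G$ is balanced, and none otherwise.
\end{lemma}

\begin{proof}
We use induction on $p$. If $p=0$ there are no edges, and balance is the local condition $f_v=\circ$. Let $p>0$. We treat even $p$. For odd $p$, exchange the players and the truth values throughout. Let $T$ be the set of vertices of priority $p$.

The following notions concern Adam in $G^0$. Let $\Pre(S)=\{v\mid f^0_v(V\setminus S)=0\}$, the set of vertices at which every offer of Eve meets $S$. Let $\Attr(S)$ be the least superset of $S$ that is closed under $\Pre$. Let $\Safe(A)$ be Adam's winning region in the \emph{stopped game} for $A$. This is $G^0$, except that Adam wins on reaching $A$ and Eve wins on reaching $T\setminus A$. The \emph{canonical sequence} is
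\[
Z_{-1}=\emptyset,\qquad A_j=\Attr(Z_{j-1}),\qquad Z_j=\Safe(A_j)\qquad(j\ge0).
\]
It satisfies $Z_{j-1}\subseteq A_j\subseteq Z_j$ and $T\cap Z_j\subseteq A_j$.

The test guesses \emph{levels} $\ell:V\to\{0,\dots,K\}$ and a set $D\subseteq V$. Put
\[
Z'_j=\{v\mid\ell(v)\le j\},\qquad A'_j=Z'_{j-1}\cup(D\cap\ell^{-1}(j)).
\]
Define a forward game with draws $G_\ell$, of index $p-1$, as follows. At $v\in T$ the function is $\circ$, and there are no successors. At $v\notin T$, take $f_v$, replace successors of lower level by $0$ and successors of higher level by $1$, and replace $\circ$ by $0$ if $\ell(v)>0$. We require:
\begin{enumerate}
\item[(a)] $T\subseteq D$, and $f^1_v(V)=1$ for every $v\in T$;
\item[(b)] $A'_j=\Attr(Z'_{j-1})$ for $0\le j\le K$;
\item[(c)] $G_\ell$ is balanced.
\end{enumerate}

\emph{If (a)--(c) hold, then $G$ is balanced and $(\ell,D)$ is unique.}
Take a positional strategy with which Eve wins $G_\ell^1$ everywhere, and add to each offer all successors of higher level. This \emph{level strategy} is defined outside $T$. Its offers are legal in $G^1$, and also in $G^0$ at positive levels. While she follows it, the level never decreases. So an infinite play that follows it and avoids $T$ settles in one level, and she wins that play. Using it from a vertex of level greater than $j\ge0$, she wins the stopped game for $A'_j$. Thus $\Safe(A'_j)\subseteq Z'_j$.

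For the reverse inclusion, vertices of level less than $j$ are already in $A'_j$. At level $j$, Adam picks a vertex of lower level whenever one is offered. If none is offered, the part of the offer at level $j$ is legal in $G^0_\ell$, and he answers by his winning strategy there. If the play reaches $T$ at level $j$, it is in $A'_j$ by (a). So he wins the stopped game, and $Z'_j=\Safe(A'_j)$.

With (b), induction now gives $A'_j=A_j$ and $Z'_j=Z_j$ for $j\le K$. This fixes $\ell$ and $D$. Adam wins $G^0$ from $A_0,Z_0,A_1,Z_1,\dots$ in turn, and so from $Z_K=V$. In $G^1$, Eve uses her level strategy outside $T$, and any legal offer in $T$, which exists by (a). If $T$ is visited infinitely often, she wins because $p$ is even. Otherwise she wins by the level strategy after the last visit. Hence $G$ is balanced.

\emph{If $G$ is balanced, then some $(\ell,D)$ satisfies (a)--(c).}
A vertex of $Z_j\setminus A_j$ belongs to $\Pre(Z_j)$ but not to $\Pre(A_j)$, so it has a successor in $Z_j\setminus A_j$. If this set is nonempty, it therefore contains an infinite path and meets every sufficiently late cut. These sets are pairwise disjoint, and a cut has $K$ vertices. Hence $Z_j=A_j$ for some $j\le K$.

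For this $j$, Eve wins the stopped game for $A_j$ from every vertex outside $A_j$. At a vertex of $T\setminus A_j$ she has an offer in $G^0$ that avoids $A_j$, since $A_j$ is closed under $\Pre$. Alternating these two strategies, she wins $G^0$ from every vertex outside $A_j$. Balance forces $A_j=V$, so $Z_K=V$.

Let $\ell(v)$ be the least $j$ with $v\in Z_j$, and let $D=\bigcup_j(A_j\setminus Z_{j-1})$. Then (b) holds. So does (a), because $T\cap Z_j\subseteq A_j$ and Eve wins $G^1$ everywhere. For (c), consider a level $j$, and recall that at $T$ Eve immediately wins $G^1_\ell$ and loses $G^0_\ell$.
\begin{itemize}
\item In $G^1_\ell$, Eve follows her winning strategy for $G^1$ if $j=0$. If $j>0$, she follows her winning strategy in the stopped game for $A_{j-1}$, whose offers avoid $Z_{j-1}$ and are legal with $\circ=0$. In both cases she deletes the vertices of higher level from her offers. This wins $G^1_\ell$.
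\item In $G^0_\ell$, Adam adds all successors of higher level to Eve's offer, which makes it legal in $G^0$. He answers by his winning strategy in the stopped game for $A_j$ until $A_j$ is reached, and then by his attractor strategy towards $Z_{j-1}$. His answers lie in $Z_j$, so they belong to her original offer. The attractor phase cannot last forever, and $Z_{j-1}$ is never offered, so that phase ends with Eve unable to move. This wins $G^0_\ell$.
\end{itemize}

\emph{Testing the conditions.}
Condition (a) is local, and (c) is tested by induction. For (b), impose the local rules $\Pre(A'_j)\subseteq A'_j$, which give $\Attr(Z'_{j-1})\subseteq A'_j$. Under these rules, the computation of this attractor adds only vertices of $D\cap\ell^{-1}(j)$. Hence equality holds for all $j$ iff $D$ is the least fixpoint of the single forward system
\[
g_v(S)=1\iff v\in D\text{ and }v\in\Pre\bigl(Z'_{\ell(v)-1}\cup(S\cap\ell^{-1}(\ell(v)))\bigr).
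\]
Lemma~\ref{lem:lfp} tests this with a unique annotation. The induction step uses $K\lceil\log_2(K+1)\rceil+O(K)$ bits.
\end{proof}

\begin{lemma}\label{lem:parity}
Eve's winning region in a forward game with priorities in $\{1,\dots,d\}$ is determined by a test with $O(dK\log(K+1))$ bits.
\end{lemma}

\begin{proof}
Guess $W\subseteq V$, and form the game with draws whose functions are
\[
f_v(S\cap W)\land\circ\quad(v\in W),\qquad f_v(S\cup W)\lor\circ\quad(v\notin W).
\]
With $\circ=1$, Eve wins it everywhere iff she wins the original game from all of $W$ without leaving $W$. With $\circ=0$, Adam wins it everywhere iff he wins the original game from all of $V\setminus W$ without leaving that set. So it is balanced iff $W$ is Eve's winning region. Apply Lemma~\ref{lem:balanced}.
\end{proof}

Applying Lemma~\ref{lem:parity} to the games $G_B$ of the future blocks takes $O(dn\log n)$ bits in total. This completes the proof of Theorem~\ref{thm:main}.

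\subsection{Complexity}

All the automata above can be built in time polynomial in $|\Sigma|$ and in the stated bound on their states. To check a system given as an OPA, we intersect it with the automaton of the negated formula \cite{LMPP15} and test the resulting pushdown automaton for emptiness. Thus satisfiability and model checking of \muoptl{} are in EXPTIME, and model checking is polynomial in the size of the system. Model checking is EXPTIME-complete already for POTL \cite{CMP21,CMP22}.

The construction also applies to ordinary automata on infinite words.

\begin{corollary}
An alternating weak automaton with $n$ states has an equivalent unambiguous B\"uchi automaton with at most $4^{n+1}$ states. An alternating parity automaton with $n\ge2$ states and $d$ priorities has one with $2^{O(dn\log n)}$ states.
\end{corollary}

\begin{proof}
Take one node per letter and no jumps, so that every node is a cut. The acceptance game is a forward game with $K=n$, whose function at $(t,q)$ is the transition formula of $q$ on the letter at $t$. Apart from the initial condition, every local rule in Lemmas~\ref{lem:lfp}--\ref{lem:parity} involves only that letter and the bits at $t$ and $t+1$. The bits at one node can therefore serve as the state, with a counter if there are several recurrence rules. Initially we require the initial state of the alternating automaton to be in $W$. Lemma~\ref{lem:parity} gives the second bound.

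In Lemma~\ref{lem:weak} there is one recurrence rule. The set $W$ can be recovered from $D$, and a passing annotation has $P'\subseteq P\subseteq D$. There are $4^n$ such triples at a node, and four values for the mark and $z$.
\end{proof}

Finally, we show that the bounds are optimal, and that the bound $2^{O(n)}$ fails without condition (iii). Item 2 below is Michel's argument \cite{Michel88}. Item 3 parallels the lower bound of Geffert and Okhotin for two-way alternating automata \cite{GO14}.

\begin{proposition}
Consider matrices in which all letters are equal in precedence. There are families of formulas, of size $n$ and with $O(n)$ propositions, for which every equivalent OPA, even an ambiguous one, needs
\begin{enumerate}
\item $2^{\Omega(n)}$ states, for alternation-free formulas on finite or on infinite words;
\item $2^{\Omega(n\log n)}$ states, for formulas with two priorities on infinite words;
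\item $2^{\Omega(n\log n)}$ states, for formulas with one priority on finite words, if condition {\rm(iii)} is dropped.
\end{enumerate}
\end{proposition}

\begin{proof}
On these matrices, a run consists of one push, then shifts, and a final pop if the word is finite. After a nonempty prefix, the possible continuations depend only on the current state and the stored state. Let $s$ be the number of states.

(1) Take $\bigwedge_{i\le m}(\mathrm p_i\leftrightarrow\dia\rN\mathrm p_i)$. Accepting runs on words with different first letters must reach different pairs of states after that letter. Hence $s^2\ge2^m$.

(2) Use letters $b_0,\dots,b_m$, each identified by a proposition. For $1\le i\le m$ take
\[
X_0=\bigvee_{j=1}^m(b_j\land\dia\rN X_j),\qquad X_i=\dia\rN X_i\lor(b_i\land\dia\rN X_0),
\]
with priority $2$ for $X_0$ and $1$ for the others. On words over these letters, $\neg\bigvee_{i=1}^mX_i$ says that the following graph on $\{1,\dots,m\}$ is acyclic: there is an edge $i\to j$ iff $b_ib_j$ occurs infinitely often. The formula holds on $(b_{\sigma(1)}\cdots b_{\sigma(m)}b_0)^\omega$ for every permutation $\sigma$.

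Suppose that accepting runs for two different permutations both visit some state infinitely often. Take from each run a loop on that state that consists of shifts, visits a final state and reads at least one whole period starting with its first letter. Alternating the loops gives an accepted word whose graph contains both linear orders, and hence a cycle. This is impossible, so $s\ge m!$.

(3) Let the letter $c_i$, for $1\le i<m$, stand for the transposition of $i$ and $i+1$, and treat $c_0$ and $c_m$ as false. Take the following equations of priority $1$, omitting false disjuncts, with $G_0=\top$ and main variable $G_m$:
\begin{align*}
G_i&=F_i\land G_{i-1}&&(1\le i\le m),\\
F_i&=(\#\land B_{i-1})\lor(c_i\land\dia\rN F_{i+1})\lor(c_{i-1}\land\dia\rN F_{i-1})\\
&\qquad\lor(\neg c_i\land\neg c_{i-1}\land\dia\rN F_i)&&(1\le i\le m),\\
B_i&=\dia{\rN^-}\bigl(B_i\lor(\#\land\dia\rN G_i)\bigr)&&(0\le i<m).
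\end{align*}
On a word whose product is $\sigma$, the evaluation of $F_i$ at position $1$ leads to $G_{\sigma(i)-1}$ at position $1$. If $\sigma$ is the identity, all $G_i$ hold there by induction. Otherwise $\sigma(i)>i$ for some $i$, and Adam can return to $F_i$ forever. So the formula says that the product is the identity.

Choose a nonempty word $u_\sigma$ with product $\sigma$ for each $\sigma$. Accepting runs on the words $u_\sigma u_{\sigma^{-1}}$ must reach different pairs of states after $u_\sigma$. Hence $s^2\ge m!$.

In all three cases the formula has size $O(m)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The bound $2^{O(n)}$ known for OPTL and POTL holds for a temporal logic that defines every operator precedence language, and it can be met by unambiguous automata on finite and infinite words. With a fixed number $d\ge2$ of priorities, the worst-case size on infinite words is $2^{\Theta(n\log n)}$.

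We have not determined whether the factor $d$ in the exponent is needed when $d$ grows with the formula. Nor have we optimized the constants in the exponents, which would matter in an implementation. It also remains to be seen whether these automata can extend the probabilistic model checking of \cite{PBC26} to the whole logic.

\end{document}
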